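\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator*{\minimize}{minimize}

\title{GradaGrad Again? A Short Proof of a Corrected Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GradaGrad, due to Defazio, Zhou and Xiao, is a variant of AdaGrad whose learning rate can rise as well as fall. We give a short proof of its $\mathcal{O}(1/\sqrt n)$ convergence rate, based on summation by parts and valid for any momentum. The original statement needs amending: we show that it is false for large values of the hyper-parameter $\rho$, and false on general convex sets. On boxes we obtain the original bound, with the same constants, for a range of $\rho$ that always includes the recommended value $\rho=2$. For all larger $\rho$ we obtain a bound linear in $\rho$, an order that cannot be improved in general.
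\end{abstract}

\section{Introduction}
The setting of this paper is the stochastic convex problem
\[
\minimize_{x\in\X}~f(x):=\E_\xi[f(x,\xi)],
\]
with no smoothness assumed. The GradaGrad method \citep[Algorithm~2]{dzx} has parameters $\gamma_0>0$, $\rho>0$ and $\beta\in[0,1)$, and is given a gradient bound $G_\infty$ and a distance bound $D_\infty$. Starting from $z_0=x_0$, it draws a stochastic subgradient $g_k$ at $x_k$ and sets
\begin{equation}\label{eq:step}
z_{k+1}=\mathrm{proj}_\X(z_k-A_{k+1}^{-1}g_k),\qquad
x_{k+1}=\beta x_k+(1-\beta)z_{k+1},\qquad
m_k=A_{k+1}(x_k-x_{k+1}).
\end{equation}
The matrix $A_k$ is diagonal. In each coordinate, whose index we suppress, $A_k=\sqrt{\alpha_k}/\gamma_k$ with $\alpha_0=0$, and the update is driven by
\begin{equation}\label{eq:v}
v_k=\begin{cases}
G_\infty^2 & \text{if } k=0,\\
g_k^2 & \text{if } k\ge1 \text{ and } \gamma_k=D_\infty\quad(\text{a \emph{capped} step}),\\
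g_k^2-\rho g_km_{k-1} & \text{otherwise.}
\end{cases}
\end{equation}
If $v_k\ge0$, then $\alpha_{k+1}=\alpha_k+v_k$ and $\gamma_{k+1}=\gamma_k$. If $v_k<0$, then $\alpha_{k+1}=\alpha_k$ and
\begin{equation}\label{eq:gamma}
\gamma_{k+1}=\min\Big\{\gamma_k\sqrt{1-v_k/\alpha_k},\ \ \gamma_k\,\frac{\rho m_{k-1}}{g_k},\ \ D_\infty\Big\}.
\end{equation}
The middle entry is the original clipping of $v_k$, rewritten in terms of $\gamma$. Note that $\rho m_{k-1}/g_k>1$ when $v_k<0$.

The main result of \citet[Theorem~3]{dzx} asserts that the average iterate satisfies
\begin{equation}\label{eq:orig}
\E[f(\bar x_{n+1})-f_*]\le\frac{1}{2(n+1)}\Big(\frac{2\beta}{1-\beta}+\rho\Big)[f(x_0)-f_*]
+3\sqrt{2+\rho}\,\frac{dG_\infty D_\infty^2}{\gamma_0\sqrt{n+1}}.
\end{equation}
Their argument does not treat capped steps, and it does not bound the momentum $m_k$. Both omissions matter: \eqref{eq:orig} is false in the generality stated, so any correct proof must amend it.

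In Section~\ref{sec:telescope} we replace the original argument by two short lemmas. They give \eqref{eq:orig} for every $\rho$ and every convex set, provided that the two omitted effects are absent. Section~\ref{sec:bound} removes this proviso when $\X$ is a box. The result, Theorem~\ref{thm:main}, covers the unmodified algorithm for all $\rho$ and $\beta$, and it is exactly \eqref{eq:orig} when $\rho\le\sqrt{2+\rho}\,D_\infty/\gamma_0$. We then give counterexamples to \eqref{eq:orig} for large $\rho$ and for sets that are not boxes.

\paragraph{Notation and Assumptions}
The set $\X\subset\mathbb{R}^d$ is compact and convex, and contains $x_0$ and a minimizer $x_*$, with value $f_*$. We assume that $\|x-x_*\|_\infty\le D_\infty$ on $\X$, that $\|g_k\|_\infty\le G_\infty$, and that the expectation of $g_k$ given the past lies in $\partial f(x_k)$. We also assume $\gamma_0\le D_\infty$, as the original proof does implicitly. Without this, \eqref{eq:orig} fails for $n=0$, $\beta=0$, $\rho=1$ and $\gamma_0\to\infty$.

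We write $N=n+1$, $\bar x_N=\frac1N\sum_{k<N}x_k$, $x_{-1}=x_0$ and $\|x\|_A^2=x^TAx$. The original paper does not name the norm of the projection. We call the projection in $\|\cdot\|_{A_{k+1}}$ \emph{weighted}. On a \emph{box}, meaning a product of intervals, the weighted and Euclidean projections coincide: both clip each coordinate.

\section{Related Work}
We know of no proof of \eqref{eq:orig} other than that of \citet{dzx}, and we keep two of their ideas. One is to add $\rho\langle g_k,x_k-x_{k-1}\rangle$ to the AdaGrad inequality and telescope it through function values. The other is that clipping makes the error nonpositive when $v_k<0$. \citet{flexgrad} recently analyzed FlexGrad, a different non-monotone method, and compared it with GradaGrad experimentally.

Summation by parts is the standard treatment of the distance term in online gradient descent \citep{zinkevich} and AdaGrad \citep{duchi,mcmahan}, and the square-root estimate \eqref{eq:sqrt} is likewise classical \citep{auer}. Analyzing momentum through the sequence $z_k$ follows \citet{ghadimi} and \citet{sebbouh}. Our handling of the momentum recursion is close to that of \citet{alacaoglu}, who rewrite an exponential moving average as a telescoping sum.

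\citet{ward} split an AdaGrad run at the first time its denominator passes a fixed level. We use a variant of this device, with a last time and a moving level. That diagonal methods can fail under Euclidean projection is known \citep{chen}. Our example for large $\rho$ uses periodic gradients, as does the counterexample of \citet{reddi} for Adam.

\section{Telescoping the Error}\label{sec:telescope}
The method and the bound are unchanged when $x$ is measured in units of $D_\infty$ and $f$ in units of $G_\infty D_\infty$. \emph{All lemmas and proofs therefore take $G_\infty=D_\infty=1$.} In each coordinate, define the denominator, the displacement and the gradient error by
\[
a_k=\sqrt{\alpha_k},\qquad p_k=|x_k-x_{k-1}|,\qquad e_k=\frac{g_k^2}{A_{k+1}}+\rho g_k(x_k-x_{k-1}).
\]
Convexity of $f$ and randomness enter the analysis only through the following reduction.

\begin{lem}\label{lem:reduce}
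With the weighted projection, $\E[f(\bar x_N)-f_*]\le d$ and
\[
2N\,\E[f(\bar x_N)-f_*]\le\Big(\frac{2\beta}{1-\beta}+\rho\Big)[f(x_0)-f_*]+\E\sum_{i=1}^dT_i,
\]
where $T_i$ is the value in coordinate $i$ of $\,T=a_N/\gamma_0+\sum_{k<N}e_k$.
\end{lem}

It remains to bound $T$ for one coordinate along one run. The original proof compares $e_k$ with the change in $A_k$, which has no fixed sign. We compare it with the change in the monotone sequence $a_k$, so that one inequality covers both rising and falling learning rates.

\begin{lem}\label{lem:step}
At every step that is not capped,
\[
e_k\le2(a_{k+1}-a_k)+\rho p_k\Big(1-\frac{a_k}{a_{k+1}}\Big).
\]
\end{lem}

When $|m_{k-1}|\le1$ we have $p_k\le1/a_k$, and both terms telescope. This already gives the original bound in the following situation.

\begin{prop}\label{prop:easy}
Use the weighted projection. Suppose that, almost surely, $\|m_k\|_\infty\le G_\infty$ for all $k$ and no step is capped (or the capped line is deleted from \eqref{eq:v}). Then \eqref{eq:orig} holds for all $\rho>0$ and $\beta\in[0,1)$, even with $2$ in place of the factor $3$.
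\end{prop}

Two obstacles separate this from an unconditional result.
\begin{enumerate}[i)]
\item At a capped step, $e_k$ still contains the inner-product term, but $\alpha_k$ no longer records it. Lemmas~9 and~10 of \citet{dzx} use the third line of \eqref{eq:v} for all $k\ge1$.
\item The original proof uses $\alpha_N\le NG_\infty^2$, although two opposite gradients can give $v_k=(1+\rho)G_\infty^2$. A correct estimate needs control of $m_k$, which is not an average of gradients when $A_k$ varies.
\end{enumerate}

\section{The Convergence Bound}\label{sec:bound}
On a box, one inequality for the displacements deals with both obstacles.

\subsection{Controlling error through displacements}
Each displacement is at most a moving average of the step lengths $|g_k|/A_{k+1}$. It can therefore be replaced by the current step length, at the price of a telescoping term whose size does not depend on $\beta$.

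\begin{lem}\label{lem:move}
On a box, $p_k\le1$, and for $j=1,2$ there are numbers $b^{(j)}_k\in[0,2]$ such that
\begin{equation}\label{eq:move}
p_k^{\,j}\le\Big(\frac{|g_k|}{A_{k+1}}\Big)^j+b^{(j)}_k-b^{(j)}_{k+1}.
\end{equation}
\end{lem}

Summing this inequality controls both parts of $T$.

\begin{lem}\label{lem:sums}
On a box,
\[
a_N^2\le(1+\rho)N+\frac{2\rho a_N}{\gamma_0}
\qquad\text{and}\qquad
\sum_{k<N}e_k\le(2+3\rho)\sqrt N+2\rho .
\]
\end{lem}

\subsection{The rate with momentum and capping}
Inserting these two estimates into Lemma~\ref{lem:reduce} gives the main result.

\begin{thm}\label{thm:main}
Let $\X$ be a box, $\rho>0$, $\beta\in[0,1)$, and $K=\max\{\sqrt{2+\rho}\,D_\infty/\gamma_0,\ \rho\}$. For every $n\ge0$, GradaGrad satisfies
\[
\E[f(\bar x_{n+1})-f_*]\le\frac{1}{2(n+1)}\Big(\frac{2\beta}{1-\beta}+\rho\Big)[f(x_0)-f_*]
+3K\,\frac{dG_\infty D_\infty}{\sqrt{n+1}} .
\]
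In particular, \eqref{eq:orig} holds whenever $\rho\le\sqrt{2+\rho}\,D_\infty/\gamma_0$. This includes all $\rho\le2$ and all $\rho\le(D_\infty/\gamma_0)^2$.
\end{thm}

\subsection{Large $\rho$ and other constraint sets}
Neither the second entry of $K$ nor the box hypothesis can simply be dropped.

\begin{prop}\label{prop:false}
Inequality \eqref{eq:orig} fails on deterministic problems with $\beta=0$ and $G_\infty=D_\infty=1$ in each of the following cases.
\begin{enumerate}[(a)]
\item $\X$ is a box, $\gamma_0=1/2$ and $\rho$ is large. Here the coefficient of $dG_\infty D_\infty/\sqrt{n+1}$ must be $\Omega(\rho)$.
\item $\X$ is a line segment, the projection is Euclidean and $\rho$ is arbitrary.
\item $\X$ is a polytope, the projection is weighted and $\rho=2$.
\end{enumerate}
\end{prop}

In (a), a capped coordinate steers an uncapped one into a cycle of large jumps, each with $v_k=0$. In (c), the projection transfers motion from a fast coordinate to two slow ones, which inflates their momentum and hence their denominators.

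\section{Discussion}
Lemmas~\ref{lem:reduce} and~\ref{lem:step} take the place of Theorem~2 and Lemmas~5--10 of \citet{dzx}. They need no inductive potential, no bound on the ratio of successive denominators, no case split on the sign of $g_km_{k-1}$, and no separate accounting of the steps where $A_k$ falls. Lemmas~\ref{lem:move} and~\ref{lem:sums} handle what the original argument omits.

We have not located the exact value of $\rho$ at which \eqref{eq:orig} stops being true on boxes, and it may persist beyond the range of Theorem~\ref{thm:main}. Outside that range we prove only the bound with $K=\rho$ and the conditional Proposition~\ref{prop:easy}.

\section*{Conclusion}
The convergence of GradaGrad follows from summation by parts and the monotonicity of $\alpha_k$ and $\gamma_k$. On boxes, the original guarantee is correct at the recommended $\rho=2$, for every momentum. Its $\sqrt\rho$ dependence for large $\rho$ and its extension to all convex sets do not hold.

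\appendix
\section{Convergence Theory}
In each coordinate, $a_k$ and $\gamma_k$ are nondecreasing, $a_0=0$, $a_1=1$ and $\gamma_k\le1$. Thus $A_{k+1}\ge a_{k+1}\ge1$, and
\begin{equation}\label{eq:sqrt}
\frac{\alpha_{k+1}-\alpha_k}{A_{k+1}}\le2(a_{k+1}-a_k).
\end{equation}
Also $A_{k+1}-A_k\le(a_{k+1}-a_k)/\gamma_s$ for $k\ge s$. For any numbers $b_k\in[0,B]$, summation by parts therefore gives
\begin{equation}\label{eq:abel}
\sum_{k=s}^{t-1}A_{k+1}(b_k-b_{k+1})\le A_sb_s+\sum_{k=s}^{t-1}(A_{k+1}-A_k)b_k\le\frac{Ba_t}{\gamma_s}.
\end{equation}

\subsection{The telescoped bound}
\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $\Delta_k=\E[f(x_k)-f_*]$ and $c=\frac{2\beta}{1-\beta}+\rho$. By convexity, $\E[f(\bar x_N)-f_*]\le\frac1N\sum_{k<N}\Delta_k$ and $\Delta_k\le\E\langle g_k,x_k-x_*\rangle\le d$. This is the first claim. Since the weighted projection is nonexpansive in $\|\cdot\|_{A_{k+1}}$,
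\[
2\langle g_k,z_k-x_*\rangle+\rho\langle g_k,x_k-x_{k-1}\rangle
\le\|z_k-x_*\|^2_{A_{k+1}}-\|z_{k+1}-x_*\|^2_{A_{k+1}}+\sum_{i=1}^de_{i,k}.
\]
As $z_k=x_k+\frac{\beta}{1-\beta}(x_k-x_{k-1})$, the left side equals $2\langle g_k,x_k-x_*\rangle+c\langle g_k,x_k-x_{k-1}\rangle$. Its expectation is at least $2\Delta_k+c(\Delta_k-\Delta_{k-1})$. Summed over $k<N$, this is at least $2\sum_k\Delta_k-c\Delta_0$. The right side sums to at most $\sum_iT_i$, by \eqref{eq:abel} in each coordinate with $b_k=(z_k-x_*)^2\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $k=0$ we have $e_0\le1$. For $k\ge1$, recall that $m_{k-1}=A_k(x_{k-1}-x_k)$. If $v_k<0$, then $a_{k+1}=a_k$, and \eqref{eq:gamma} gives $g_k^2/A_{k+1}\le\rho g_km_{k-1}/A_k$, that is, $e_k\le0$. If $v_k\ge0$, then $A_k/A_{k+1}=a_k/a_{k+1}$, so
\[
e_k=\frac{v_k}{A_{k+1}}+\rho g_k(x_k-x_{k-1})\Big(1-\frac{a_k}{a_{k+1}}\Big),
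\]
and \eqref{eq:sqrt} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
The hypotheses give $a_N^2\le(1+\rho)N$, and $p_k\le1/a_k$ for $k\ge1$. Since $p_0=0$, Lemma~\ref{lem:step} sums to $\sum_ke_k\le2a_N+\rho$. Hence $T\le3K_0\sqrt N+K_0^2$, where $K_0=\sqrt{2+\rho}/\gamma_0$. Use the first bound of Lemma~\ref{lem:reduce} if $\sqrt N\le K_0$, and the second, with $T\le4K_0\sqrt N$, otherwise.
\end{proof}

\subsection{Displacement and gradient error bounds}
\begin{proof}[Proof of Lemma~\ref{lem:move}]
By \eqref{eq:step},
\[
x_{k+1}-x_k=(1-\beta)(z_{k+1}-x_k)=\beta(x_k-x_{k-1})+(1-\beta)(z_{k+1}-z_k).
\]
The first expression gives $p_{k+1}\le2(1-\beta)$. On a box $|z_{k+1}-z_k|\le|g_k|/A_{k+1}\le1$. So the second expression gives $p_k\le1$ for all $k$ and, by convexity of $|\cdot|^j$,
\[
p_{k+1}^{\,j}\le\beta p_k^{\,j}+(1-\beta)(|g_k|/A_{k+1})^j .
\]
This is \eqref{eq:move} with $b_k^{(j)}=p_k^{\,j}/(1-\beta)\in[0,2]$.
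\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
At a step $k\ge1$ that increases $\alpha$, we have $|m_{k-1}|=A_kp_k\le A_{k+1}p_k$. Hence at every step, by \eqref{eq:move},
\[
\alpha_{k+1}-\alpha_k\le1+\rho A_{k+1}p_k\le1+\rho+\rho A_{k+1}\big(b^{(1)}_k-b^{(1)}_{k+1}\big).
\]
Summing with \eqref{eq:abel} proves the first claim.

For the second, let $t\le N$ be the last index with $a_t\le\sqrt t$. Let $s$ be the first index below $t$ with $\gamma_s=1$, or $s=t$ if there is none. Then
\[
e_k\le\begin{cases}
(2+\rho)(a_{k+1}-a_k) & \text{for } k<s,\\[3pt]
2(1+\rho)(a_{k+1}-a_k)+\frac\rho2A_{k+1}\big(b^{(2)}_k-b^{(2)}_{k+1}\big) & \text{for } s\le k<t,\\[3pt]
(1+\rho)/\sqrt{k+1}+\rho\big(b^{(1)}_k-b^{(1)}_{k+1}\big) & \text{for } t\le k<N.
\end{cases}
\]
The first line is Lemma~\ref{lem:step} with $p_k\le1\le a_{k+1}$. For the second, use $2|g_k|p_k\le g_k^2/A_{k+1}+A_{k+1}p_k^2$, then \eqref{eq:move}, then \eqref{eq:sqrt}, noting that $g_k^2\le\alpha_{k+1}-\alpha_k$ in this range. For the third, use $e_k\le1/A_{k+1}+\rho p_k$, then \eqref{eq:move} and $A_{k+1}\ge a_{k+1}>\sqrt{k+1}$.

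By \eqref{eq:abel} with $\gamma_s=1$, the terms containing $b^{(2)}$, if any, sum to at most $\rho a_t$. Therefore
\[
\sum_{k<N}e_k\le(2+3\rho)a_t+2(1+\rho)(\sqrt N-\sqrt t)+2\rho\le(2+3\rho)\sqrt N+2\rho.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
If $\sqrt N\le3K$, the first bound of Lemma~\ref{lem:reduce} suffices. So let $\sqrt N>3K>4$, and put $y=a_N/(\gamma_0K\sqrt N)$. Since $(1+\rho)/\gamma_0^2\le K^2$, Lemma~\ref{lem:sums} gives $y^2\le1+\frac23y$, so $y\le\frac32$. Moreover $\rho\le K$ and $2+\rho\le2\max\{\sqrt{2+\rho},\rho\}\le2K$, so $2+3\rho\le4K$. Thus
\[
T\le\tfrac32K\sqrt N+4K\sqrt N+2K\le6K\sqrt N,
\]
and the second bound of Lemma~\ref{lem:reduce} is the theorem.\qed

\section{Counterexamples}
This appendix proves Proposition~\ref{prop:false}, which is not used above. Throughout, $\beta=0$ and $G_\infty=D_\infty=1$.

In (a) and (c) we choose subgradients at kinks according to the history of the run. To make $g_k$ a function of $x_k$ alone, one can append a coordinate $\tau\in[0,1]$ started at $1$ and add $|\tau|/(2N)$ to $f$. Then $\tau_k$ strictly decreases, so no point is visited twice, and the conclusions are unaffected.

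\subsection{Large $\rho$}
Let $\rho\ge14$ be an even integer, $N=\rho^2/4$ and $\gamma_0=\frac12$. Take
\[
\X=[-\tfrac18,\tfrac18]\times[-\tfrac34,\tfrac34],\qquad
f(u,y)=\max\big\{|u|-\tfrac18+y,\ \ (|u|-\tfrac18)_+-\tfrac y2\big\}.
\]
The minimum is $f_*=-\frac1{24}$, at $(0,\frac1{12})$. We run the method on the vectors
\[
g_{3j}=(0,-\tfrac12),\qquad g_{3j+1}=((-1)^j/\rho,-\tfrac12),\qquad g_{3j+2}=((-1)^j,1),
\]
and then check that they are subgradients at the resulting iterates.

\emph{The coordinate $u$.} Start at $u_0=\frac18$. For $k\ge1$, the steps $k=3j,\,3j+1,\,3j+2$ have $v_k=0,\,\rho^{-2},\,0$ respectively. So $\gamma$ stays at $\frac12$, $\alpha$ stays in $[1,2]$, and the learning rate stays in $[\frac14,\frac12]$. Step $3j$ rests at the endpoint $(-1)^j/8$. Step $3j+1$ moves inward by at most $1/(2\rho)$, with $m_{3j+1}=(-1)^j/\rho$. Step $3j+2$ lands on the opposite endpoint.

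\emph{The coordinate $y$.} Let $h_k$ be the second entry of $g_k$, and ignore the projection for now. Step $1$ has $v_1=(1-\rho)/4$ and raises $\gamma$ to the cap. The learning rates $\eta_k=1/A_{k+1}$ are therefore $\eta_0=\frac12$ and
\[
\eta_k=\Big(1+\sum_{l=2}^kh_l^2\Big)^{-1/2}\in\big[k^{-1/2},\,2k^{-1/2}\big]\qquad(k\ge1).
\]
Start at $y_0=\sum_{l\ge0}\eta_lh_l$, which converges by Dirichlet's test. Then $y_k=\sum_{l\ge k}\eta_lh_l$. Group this series in threes, and use that $\alpha\mapsto\alpha^{-1/2}$ is convex and decreasing. A group starting at $l\equiv1\pmod 3$ equals $\frac12[(\eta_{l+1}-\eta_{l+2})-(\eta_l-\eta_{l+1})]<0$. A group starting at $l\equiv2\pmod 3$ is at least $\eta_l-\eta_{l+1}\ge(\eta_l-\eta_{l+3})/6$. Hence, for indices up to $N$,
\[
y_{3j}<y_{3j+1}<0,\qquad y_{3j+2}\ge\frac{\eta_{3j+2}}6\ge\frac1{3\rho}.
\]
The sign changes also give $y_{3j+2}<\eta_{3j+2}$ and $y_{3j}>-(\eta_{3j}+\eta_{3j+1})/2$. So $|y_k|\le\frac34$, and the projection is indeed inactive in $y$.

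\emph{The gap.} At $k=3j$ and $k=3j+1$, the second branch of $f$ is active and $u_k=(-1)^j/8$ is at its kink. At $k=3j+2$ the first branch is active, because $\frac32y_k\ge\frac1{2\rho}\ge\frac18-|u_k|$. So every $g_k$ is a subgradient at $x_k$. The average of the $y_k$ is at most $4/\sqrt N=8/\rho$, and $f\ge-y/2$, so
\[
f(\bar x_N)-f_*\ge\frac1{24}-\frac4\rho .
\]
The two terms on the right of \eqref{eq:orig} are $\mathcal O(1/\rho)$ and $\mathcal O(1/\sqrt\rho)$. Since $\sqrt N=\rho/2$, both claims in (a) follow.\qed

\subsection{Euclidean projection}
Let $\X$ be the segment from $0$ to $(\frac23,1)$, let $f(u,y)=|u-y/2|$, and take $\gamma_0=1$ and $g_k=(1,-\frac12)$. The unprojected step is $(-1/\sqrt{k+1},\,1/\sqrt{k+4})$. Its inner product with $(\frac23,1)$ is positive for $k\ge2$ and is not summable. The iterates therefore reach $(\frac23,1)$ and stay there, so $f(\bar x_N)-f_*\to\frac16$.\qed

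\subsection{Weighted projection}
Let $\rho=2$, let $1/\delta$ be a large integer, and put $\gamma_0=\delta^8$, $\epsilon=\delta^6$ and $N=\delta^{-17}$. Take
\[
\X=\{(u,y,w)\in[-1,1]^3:\ y-w=\epsilon u\},\qquad
f=\tfrac12|u|+\tfrac13|y+w|+\tfrac23|y-w-\epsilon u|,
\]
and start from $u=\frac12$, $y+w=1$. Then $x_*=0$, and the right side of \eqref{eq:orig} is $\mathcal O(\sqrt\delta)$. For now, project onto the plane $y-w=\epsilon u$ only, and use
\[
g_k=(\sigma_k/2,\tfrac13,\tfrac13)+\lambda_k(-\epsilon,1,-1),
\]
where $\sigma_k=\pm1$ is a sign of $u_k$ and $\lambda_k=\pm\frac23$. We show that $|u_k|\le1$ and $y_k,w_k=\frac12+o(1)$ as $\delta\to0$, uniformly in $k\le N$. This is then a valid run on $\X$ with $f(\bar x_N)-f_*\ge\frac13-o(1)$, which proves (c).

\emph{The projection.} The vector $m_k$ has the same form as $g_k$, with a multiplier $\nu_k$ in place of $\lambda_k$. Writing $\eta_u,\eta_y,\eta_w$ for the diagonal entries of $A_{k+1}^{-1}$, the constraint gives
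\[
\nu_k=\frac{(1-\theta_k)\sigma_k}{2\epsilon}+\frac{\theta_k}3\,\frac{\eta_w-\eta_y}{\eta_w+\eta_y},
\qquad\theta_k=\frac{\eta_y+\eta_w}{\eta_y+\eta_w+\epsilon^2\eta_u}.
\]
So $|\nu_k|\le1/\epsilon$ and $|m_{u,k}-\theta_k\sigma_k/2|\le\epsilon\theta_k/3$. In particular $0<\sigma_km_{u,k}\le1$, which gives $|u_k|\le1$ and $\alpha_{u,k}\le3k$.

Choose $\lambda_k$ with $\lambda_k\nu_{k-1}\le0$. For $k\ge1$, the values of $v_k$ in the coordinates $y$ and $w$ are then $\frac13+\frac23|\nu_{k-1}|$ and $\frac13+2|\nu_{k-1}|$, in some order. Both coordinates keep $\gamma=\gamma_0$, and both have $k/3\le\alpha_k\le3k/\epsilon$.

\emph{The coordinate $u$ speeds up.} For $k\le1/\delta$ we have $\epsilon^2\eta_u/\eta_y=\mathcal O(\sqrt\delta)$, so $g_{u,k}$ and $m_{u,k}$ both equal $\sigma_k/2+o(1)$. While $u$ stays positive and $\gamma_u<\frac1{22}$, each step $k\ge1$ thus has $v_k=-\frac14+o(1)$ and multiplies $\gamma_u$ by at least $1.1$. The distance travelled is at most $11$ times the current $\gamma_u$, so $u$ cannot reach $0$ before $\gamma_u$ reaches $\frac1{22}$. Hence $\gamma_{u,k}\ge\frac1{22}$ for all $k\ge1/\delta$.

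\emph{The other coordinates stall.} For $k\ge1/\delta$, the bounds above give $\eta_u/(\eta_y+\eta_w)\ge1/(132\gamma_0)$. So $1-\theta_k\ge\delta^4/133$ and $|\nu_k|=\Omega(\delta^{-2})$. Therefore $\alpha_{y,k}=\Omega(k/\delta^2)$ for $k\ge3/\delta$, and the rates $\eta_y$ sum over the run to $\mathcal O(\gamma_0/\delta+\gamma_0\delta\sqrt N)=\mathcal O(\sqrt\delta)$. Finally, $m_{y,k}+m_{w,k}=\frac23$ and the constraint give
\[
y_{k+1}-y_k=-\tfrac23(1-\omega_k)\eta_y+\epsilon\,\omega_k(u_{k+1}-u_k),\qquad\omega_k=\frac{\eta_y}{\eta_y+\eta_w}.
\]
The first terms sum to $\mathcal O(\sqrt\delta)$. The weight $\omega_k$ is a $1$-Lipschitz function of $\log\eta_y-\log\eta_w$, and both rates are monotone, so its total variation is $\mathcal O(\log(1/\delta))$. By summation by parts and $|u_k|\le1$, every partial sum of the second terms is $\mathcal O(\epsilon\log(1/\delta))$. Thus $y_k=\frac12+o(1)$, and the same holds for $w_k=y_k-\epsilon u_k$.\qed

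\end{document}
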